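\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Mean-Field Analysis of Two-Layer Neural Networks with Weight Decay:\\
Linear Convergence without a Uniform Log-Sobolev Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous-time noisy gradient descent on both layers of a two-layer network in the mean-field regime. Zhang, Huang and Yu proved linear convergence for regularizers of at least cubic growth, and asked whether ordinary quadratic weight decay suffices. We answer this question. For every positive weight decay and noise level, convergence is linear for bounded activations, and also for ReLU, softplus, GELU and SiLU when the inputs do not concentrate near hyperplanes. For ReLU the rate is polynomial in the noise level, where perturbation arguments give exponentially small rates. For arbitrary data, uniform linear convergence holds if and only if the objective has a sub-Gaussian minimizer. This can fail with four data points, whereas every growth exponent $p>2$ always suffices. Finally, for ReLU and arbitrary data, the mean-field dynamics with small noise minimizes the weight-decayed risk to accuracy $\eps$ in time polynomial in $1/\eps$ and the dimension.
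\end{abstract}

\section{Introduction}
The training loss of a two-layer network is nonconvex in the weights, but convex in the distribution of the neurons. As the width grows, noisy gradient descent becomes a Wasserstein gradient flow of this convex functional plus an entropy \citep{MMN18,HRSS21}. The usual way to obtain a rate is to attach a Gibbs measure to the current network, and to prove a logarithmic Sobolev inequality (LSI) for these measures uniformly in time.

This method breaks down for the most common model, a ReLU-type network with both layers trained and with weight decay. A neuron then grows quadratically in its parameters, exactly as fast as the regularizer. When the weight decay is small, the Gibbs measure cannot even be normalized. This paper analyzes that case, with no change to the network or the algorithm.

\subsection{Related Works}
\textbf{Linear Convergence of Noisy Gradient Descent.}
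\citet{Chi22} and \citet{NWS22} showed that a uniform LSI implies linear convergence, and verified it for bounded neurons. The resulting rate is of order $e^{-C/\lambda}$ at noise level $\lambda$. \citet[Section 5.1]{Chi22} notes that Lyapunov conditions can replace boundedness, and leaves ReLU open. \citet{CNZ24} treat neurons with bounded gradient, and \citet{SKM22} truncate ReLU neurons. Local rates are studied by \citet{MR25} and \citet{WC26}.

\textbf{Training Both Layers.}
\citet[Proposition 3.2]{WMC24} show, for a family of parametrizations with unbounded output weights, that smoothness and a uniform LSI cannot hold together unless the regularization is strong. They, and \citet{TS24}, therefore train the output layer infinitely fast. Without noise, the optimality theorems of \citet{CB18} and \citet{PPP26} assume that the flow converges. \citet{WLLM19} reach accuracy $\eps$ in time $\tilde O(d^2\eps^{-4})$ for differentiable homogeneous neurons, using a modified flow that keeps reinitializing neurons.

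The closest work is \citet{ZHY22}. It proves linear convergence for the unmodified dynamics, assuming a twice differentiable activation, a Lipschitz loss, and a regularizer growing at least like $|\theta|^3$. It leaves open the following problem.
\begin{center}
\emph{Does noisy gradient descent on a vanilla two-layer network\\ converge linearly under ordinary weight decay?}
\end{center}
To our knowledge this has remained open for small weight decay.

\subsection{Contribution}
\begin{itemize}
\item We lower the required growth exponent from $3$ to any $p>2$, and to $p=2$ for bounded activations (Theorem~\ref{t:uniform}). Nonsmooth activations and the square loss are allowed.
\item For weight decay and unbounded activations we characterize uniform linear convergence. We prove that it always holds for ReLU-type activations with well-spread inputs (Theorem~\ref{t:main}). For finite data it can fail (Theorem~\ref{t:counter}), so the threshold $p>2$ is sharp.
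\item For ReLU we remove the exponential dependence on $1/\lambda$. With well-spread inputs the linear rate is at least $c\lambda^{d+2}$ (Theorem~\ref{t:poly}). With arbitrary data, accuracy $\eps$ in the weight-decayed risk is reached in time $\tilde O(d^2\eps^{-8})$ (Theorem~\ref{t:time}).
\end{itemize}
The main idea is that an LSI is needed only where the objective decreases slowly. We show that, for well-spread inputs, slow decrease itself forces the Gibbs potential to be confining.

\subsection{Notations}
Put $D=d+1\ge2$. We write $|\cdot|$ for the Euclidean norm and $B_R$ for the centered ball of radius $R$. The norm and inner product of $L^2$ of the data distribution are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Measures are identified with their densities. Let $M_2(\rho)=\int|\theta|^2d\rho$ and $H(\rho)=\int\rho\log\rho$, with $H=+\infty$ if there is no density. The space $\mathcal P_2$ of probability measures on $\R^D$ with $M_2<\infty$ carries the Wasserstein distance $W_2$. Gradients of Lipschitz functions are taken almost everywhere. For a potential $V$, set
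\[
J(\rho|V)=\int|\nabla\log\rho+\nabla V|^2d\rho:=\int|2\nabla\sqrt\rho+\sqrt\rho\,\nabla V|^2 ,
\]
and $J=+\infty$ if $\sqrt\rho\notin H^1_{loc}$. This makes sense even when $e^{-V}$ is not integrable. Positive constants $c,C$ may change from line to line.

\section{Problem Setup}
A neuron has parameters $\theta=(u,w)\in\R\times\R^d$. A distribution $\rho\in\mathcal P_2$ defines the network $f_\rho(x)=\int u\,h(w,x)\,d\rho$. Given random data $(x,y)$, a loss $\phi$, a regularizer $r$ and a noise level $\lambda>0$, let
\[
F(\rho)=\E\,\phi(f_\rho(x),y)+\int r\,d\rho,\qquad Q(\rho)=F(\rho)+\lambda H(\rho).
\]
Write $Q_*=\inf_{\mathcal P_2}Q$ and $\cS_E=\{\rho:Q(\rho)\le E\}$. We do not assume that the infimum is attained.

The residual of $\rho$ is $a_\rho=\phi'(f_\rho(x),y)$, where the derivative is in the first argument. For any $a\in L^2$ define
\[
G_a(w)=\E[a\,h(w,x)],\qquad U_a(\theta)=u\,G_a(w)+r(\theta),\qquad Z_a=\int e^{-U_a/\lambda}.
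\]
When $Z_a<\infty$, let $\pi_a=e^{-U_a/\lambda}/Z_a$.

\subsection{The Decreasing Path of Noisy Gradient Descent}
In the mean-field limit, noisy gradient descent is
\begin{equation}\label{sde}
d\theta_t=-\nabla U_{a_{\rho_t}}(\theta_t)\,dt+\sqrt{2\lambda}\,d\mathsf B_t,\qquad \rho_t=\mathrm{Law}(\theta_t),
\end{equation}
with $\mathsf B$ a Brownian motion. A \emph{trajectory} is the curve $(\rho_t)_{t\ge0}$ of a weak solution such that $Q(\rho_0)<\infty$, $M_2(\rho_t)$ is locally bounded, and $\int|\theta|^{2p-2}d\rho_t$ is locally integrable on $[0,\infty)$. Here $p$ is the growth exponent of $r$ specified below. Our results hold for every trajectory, so uniqueness is not needed. The dissipation is
\[
I(\rho)=\lambda^2J(\rho\,|\,U_{a_\rho}/\lambda).
\]
The next lemma is standard for smooth coefficients. It holds under the assumptions of Section~\ref{s:ass}.

\begin{lemma}[Proved in Appendix~\ref{A}]\label{l:decrease}
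Along every trajectory, $Q(\rho_t)$ is locally absolutely continuous, and
\[
\frac{d}{dt}Q(\rho_t)=-I(\rho_t),\qquad W_2(\rho_s,\rho_t)\le\int_s^t\sqrt{I(\rho_\tau)}\,d\tau .
\]
Under Assumption~\ref{a:wd}, a trajectory starts from every $\rho_0$ with $Q(\rho_0)<\infty$.
\end{lemma}

\subsection{Assumptions}\label{s:ass}
The first assumption is in force throughout.
\begin{assumption}\label{a:base}
The loss, activation and regularizer satisfy:
\begin{itemize}
\item (Loss.) $\phi\ge0$ is convex in its first argument, $\phi'$ is $L$-Lipschitz in that argument, and $\E\phi(0,y)<\infty$.
\item (Activation.) For some $\ell\in L^2$, $|h(0,x)|\le\ell(x)$ and $h(\cdot,x)$ is $\ell(x)$-Lipschitz.
\item (Regularizer.) $r$ is locally Lipschitz, and for some $p\ge2$ and $m,b>0$,
\begin{equation}\label{growth}
\theta\cdot\nabla r(\theta)\ge m|\theta|^p-b,\qquad|\nabla r(\theta)|\le b(1+|\theta|^{p-1}).
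\end{equation}
\end{itemize}
\end{assumption}
The setting of \citet{ZHY22} is a special case with $p\ge3$. The next two assumptions are used only where stated.

\begin{assumption}[Weight decay]\label{a:wd}
$r(\theta)=\frac\beta2|\theta|^2$ with $\beta>0$, $h(w,x)=\sigma(w\cdot x)$, and $\E|x|^2<\infty$. The function $\sigma$ is Lipschitz, is $C^1$ outside a finite set, and $\sigma'(t)\to c_\pm$ as $t\to\pm\infty$. We set $\bar\sigma(t)=c_+t$ for $t\ge0$ and $\bar\sigma(t)=c_-t$ for $t<0$.
\end{assumption}

\begin{assumption}[ReLU-type activation, well-spread inputs]\label{a:spread}
$|\sigma(t)-\bar\sigma(t)|\le C/(1+t^2)$, and there is $K_0$ such that for all unit vectors $e$ and all $s>0$,
\[
\E\Big[\big(|\phi'(0,y)|+1+|x|\big)(1+|x|)\,\mathbf 1\{|e\cdot x|\le s(1+|x|)\}\Big]\le K_0s .
\]
\end{assumption}
ReLU, leaky ReLU, softplus, GELU and SiLU satisfy the conditions on $\sigma$ in both assumptions. If $\phi'(0,y)$ is bounded, the condition on the data holds for nondegenerate Gaussian inputs, and for a finite training set with Gaussian input noise. It also holds for bounded densities with compact support, with or without a constant coordinate appended for the bias.

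We record some direct consequences of Assumption~\ref{a:base}. First,
\begin{equation}\label{neuron}
|u\,h(w,x)|\le\ell(x)(1+|\theta|^2),\qquad|\nabla_\theta(u\,h(w,x))|\le2\ell(x)(1+|\theta|).
\end{equation}
Next, $r\ge c|\theta|^p-C$ and $|\phi'|^2\le2L\phi$. Nonnegativity of relative entropy gives
\begin{equation}\label{apriori}
Q(\rho)\ge\E\phi(f_\rho,y)+\tfrac12\int r\,d\rho-\lambda\log\int e^{-r/(2\lambda)} .
\end{equation}
Thus $Q_*>-\infty$, and $M_2(\rho)$ and $\|a_\rho\|$ are bounded on each $\cS_E$. Finally, $Q$ is $W_2$-lower semicontinuous, because $H$ and $\int r\,d\rho$ are, and $\rho\mapsto f_\rho$ is continuous by \eqref{neuron}.

\section{Global Optimality with Linear Convergence Rates}
\subsection{Poincar\'e and Logarithmic Sobolev Inequalities}
For a probability measure $\mu\propto e^{-V}$, let $\cE(\varphi)=\int|\nabla\varphi|^2d\mu$. We say that $\mu$ satisfies LSI$(\nu)$ if
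\[
\Ent_\mu(\varphi^2):=\int\varphi^2\log\frac{\varphi^2}{\int\varphi^2d\mu}\,d\mu\le\nu\,\cE(\varphi).
\]
For locally Lipschitz $V$ it suffices to check smooth $\varphi$ that are constant outside a compact set, by cutoff, mollification and Fatou's lemma. The choice $\varphi^2=\rho/\mu$ gives $\KL(\rho\|\mu)\le\frac\nu4J(\rho|V)$. We use these classical facts \citep[Chapter 5]{BGL14}.
\begin{itemize}
\item (Gross.) $N(0,s^2\mathrm{Id})$ satisfies LSI$(2s^2)$.
\item (Holley--Stroock.) Reweighting by $e^{-W}$ multiplies $\nu$ by at most $e^{\sup W-\inf W}$.
\item (Lipschitz images.) Pushing forward by a $k$-Lipschitz map multiplies $\nu$ by at most $k^2$.
\item (Rothaus.) If $\Ent_\mu(\varphi^2)\le A\cE(\varphi)+A'\int\varphi^2d\mu$ and $\mathrm{Var}_\mu(\varphi)\le C_P\cE(\varphi)$ for all $\varphi$, then LSI$(A+(A'+2)C_P)$ holds.
\end{itemize}

\subsection{Global Linear Convergence via a Dissipation Inequality}
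In place of a uniform LSI we use the Polyak--\L ojasiewicz inequality
\begin{equation}\label{PL}
I(\rho)\ge\alpha\,(Q(\rho)-Q_*)\qquad\text{for all }\rho\in\cS_E .
\end{equation}
The following proposition is essentially known. Parts (a) and (b) are the entropy sandwich of \citet{Chi22} and \citet{NWS22}, and (c) uses the length argument of \citet{OV00}. We include the proof because neither a minimizer nor $\pi_a$ is assumed to exist.

\begin{proposition}\label{p:basic}
Let $Q(\rho)<\infty$.
\begin{itemize}
\item[(a)] If $\pi_{a_\rho}$ exists and satisfies LSI$(\nu)$, then $I(\rho)\ge\frac{4\lambda}\nu(Q(\rho)-Q_*)$.
\item[(b)] $Q$ has at most one minimizer $\rho_*$. If it exists, then $\rho_*=\pi_{a_{\rho_*}}$ and $\lambda\KL(\rho\|\rho_*)\le Q(\rho)-Q_*$.
\item[(c)] If \eqref{PL} holds with $\alpha>0$, then every trajectory starting in $\cS_E$ converges to a minimizer $\rho_*$, and
\begin{equation}\label{linear}
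\max\Big\{\lambda\KL(\rho_t\|\rho_*),\ \frac\alpha4W_2^2(\rho_t,\rho_*)\Big\}\le Q(\rho_t)-Q_*\le e^{-\alpha t}(Q(\rho_0)-Q_*).
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
Let $\cL_a(\mu)=\int U_a\,d\mu+\lambda H(\mu)$. If $Z_a<\infty$, this equals $\lambda\KL(\mu\|\pi_a)-\lambda\log Z_a$. For $a=a_\rho$, $Q(\mu)<\infty$ and $s\in[0,1]$, the assumptions on $\phi$ and the convexity of $H$ give
\begin{align}
Q(\rho)-Q(\mu)&\le\cL_a(\rho)-\cL_a(\mu),\label{convex}\\
Q((1-s)\rho+s\mu)-Q(\rho)&\le s\,[\cL_a(\mu)-\cL_a(\rho)]+\tfrac12Ls^2\|f_\mu-f_\rho\|^2.\label{mix}
\end{align}
By \eqref{convex}, $Q(\rho)-Q_*\le\lambda\KL(\rho\|\pi_a)$, which proves (a).

Uniqueness in (b) follows from strict convexity of $H$. Put $a=a_{\rho_*}$. Letting $s\to0$ in \eqref{mix} gives $\cL_a(\rho_*)\le\cL_a(\mu)$. Take $\mu\propto e^{-U_a/\lambda}\mathbf 1_{B_R}$ and let $R\to\infty$. Then $\cL_a(\rho_*)\le-\lambda\log Z_a$, so $Z_a<\infty$ and $\rho_*=\pi_a$. The entropy bound is \eqref{convex} applied at $\rho_*$.

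For (c), let $\Delta_t=Q(\rho_t)-Q_*$. Lemma~\ref{l:decrease} gives $\Delta_t\le e^{-\alpha t}\Delta_0$, and $-\frac d{dt}\sqrt{\Delta_t}\ge\frac12\sqrt{\alpha I(\rho_t)}$ while $\Delta_t>0$. Hence $\int_t^\infty\sqrt{I}\le2\sqrt{\Delta_t/\alpha}$. So $\rho_t$ converges in $W_2$, and the limit is a minimizer by lower semicontinuity.
\end{proof}

\section{Estimation of the Convergence Rate}
\subsection{Superquadratic Regularizers and Bounded Activations}
We begin with two cases in which a uniform LSI still holds.

\begin{theorem}[Proved in Appendix~\ref{B}]\label{t:uniform}
For every $\lambda>0$ and $E>Q_*$, inequality \eqref{PL}, and hence \eqref{linear}, holds with some $\alpha>0$ in each of the following cases.
\begin{itemize}
\item[(a)] $p>2$.
\item[(b)] $r=\frac\beta2|\theta|^2$ with $\beta>0$, and $|h(w,x)|\le\ell(x)$ for all $w$. With $\Lambda=\|\ell\|\sup_{\cS_E}\|a_\rho\|$, one can take
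$\alpha=2\beta(1+\Lambda/\beta)^{-2}e^{-\Lambda^2/(2\beta\lambda)}$.
\end{itemize}
\end{theorem}

\subsection{Weight Decay with Unbounded Activations}
Under Assumption~\ref{a:wd}, the behavior of $U_a$ at infinity is described by
\[
\bar U_a(\theta)=u\,\E[a\,\bar\sigma(w\cdot x)]+\tfrac\beta2|\theta|^2,\qquad\kappa(a)=\min_{|\theta|=1}\bar U_a(\theta).
\]
If $\kappa(a)<0$, then $\pi_a$ does not exist. This is the typical situation at initialization. A centered isotropic Gaussian $\rho_0$ has $f_{\rho_0}=0$, and for ReLU we then have $\kappa(a_{\rho_0})<0$ unless $\delta_0$ already minimizes $F$. So there is no uniform LSI, even along the trajectory. Our main theorem does not need one.

\begin{theorem}[Proved in Appendix~\ref{C}]\label{t:main}
Let Assumption~\ref{a:wd} hold, with arbitrary $\beta,\lambda>0$.
\begin{itemize}
\item[(a)] Every trajectory satisfies $Q(\rho_t)\to Q_*$.
\item[(b)] The following are equivalent.
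\begin{itemize}
\item[(i)] $Q$ has a minimizer $\rho_*$, and $\int e^{\delta|\theta|^2}d\rho_*<\infty$ for some $\delta>0$.
\item[(ii)] For every $E$ there is $\alpha>0$ such that \eqref{PL}, and hence \eqref{linear}, holds.
\item[(iii)] For some $E>Q_*$ and $C,\alpha>0$, all trajectories starting in $\cS_E$ satisfy
$Q(\rho_t)-Q_*\le Ce^{-\alpha t}(Q(\rho_0)-Q_*)$.
\end{itemize}
\item[(c)] If Assumption~\ref{a:spread} also holds, then (i)--(iii) are true.
\end{itemize}
\end{theorem}

Some condition on the inputs is necessary in (c).

\begin{theorem}[Proved in Appendix~\ref{D}]\label{t:counter}
Let either $k=1$ and $\sigma(t)=\log(1+e^t)$, or $k=4$ and $\sigma(t)=t_+$. Let $d=2k$ and let $x$ be uniform on $\{\pm e_1,\dots,\pm e_{2k}\}$. Give $\pm e_i$ the label $Y>0$ if $i\le k$, and $-Y$ otherwise. Let $\phi(z,y)=\psi(z-y)$ with $\psi$ even, and let $r=\frac\beta2|\theta|^2$ with $0<\beta<\psi'(Y)/(4\sqrt k)$. Then for all sufficiently small $\lambda>0$, $Q$ has no minimizer, and every trajectory satisfies
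\[
\limsup_{t\to\infty}\ t^{1+\delta}\,(Q(\rho_t)-Q_*)=\infty\qquad\text{for all }\delta>0 .
\]
\end{theorem}

\begin{remark}
Softplus and $\psi(t)=\sqrt{1+t^2}$ satisfy the assumptions of \citet{ZHY22} on the activation and the loss. In their setting, therefore, the regularizer $\beta|\theta|^p$ guarantees linear convergence for every $p>2$, and does not for $p=2$. The obstruction resembles Bose--Einstein condensation: the normalizable Gibbs measures with the required symmetry only produce outputs of size $O(\lambda)$.
\end{remark}

\subsection{Polynomial Rates for ReLU Networks}
Theorem~\ref{t:main} is proved by compactness and gives no value for $\alpha$. For ReLU, exact homogeneity gives explicit bounds. In this subsection Assumption~\ref{a:wd} holds with
\begin{equation}\label{relu}
\sigma(t)=t_+,\qquad E\ge1,\qquad0<\lambda\le\min\{1/2,\ \beta/(4\pi)\}.
\end{equation}

\begin{theorem}[Proved in Appendix~\ref{E}]\label{t:poly}
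Assume \eqref{relu} and Assumption~\ref{a:spread}. Put $K=K_0(1+2LE/\beta)$ and $M=\beta+K+8K^2/\beta$. Then \eqref{PL} and \eqref{linear} hold with
\[
\alpha=c_d\,M\Big(\frac{\beta\lambda}{4ME}\Big)^{d+2},
\]
where $c_d>0$ depends only on $d$.
\end{theorem}

By Theorem~\ref{t:counter}, no linear rate holds for arbitrary data. The weight-decayed risk $F$ is nevertheless minimized in polynomial time.

\begin{theorem}[Proved in Appendix~\ref{F}]\label{t:time}
Assume \eqref{relu}. There is $C$, depending only on $\beta,L,E$ and $\E|x|^2$, such that for every $\eps\in(0,1]$ and every trajectory starting in $\cS_E$,
\[
F(\rho_t)-\inf_{\mathcal P_2}F\le C\Big(\eps+\lambda D\log\frac1\lambda\Big)\qquad\text{for all }\ t\ge\frac C{\eps^4}\Big(\frac1\lambda+\frac D{\eps^2}\Big)^2 .
\]
\end{theorem}
Choosing $\lambda$ of order $\eps/(D\log(D/\eps))$ gives accuracy $O(\eps)$ in time $\tilde O(d^2\eps^{-8})$.

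\section{Conclusion}
Cubic regularization is not needed for linear convergence. Any superquadratic power suffices, and weight decay gives a uniform linear rate exactly when a sub-Gaussian minimizer exists. For ReLU networks with well-spread inputs, the rate is polynomial in the noise level. Two questions are left open.
\begin{itemize}
\item What is the exact decay of $Q(\rho_t)-Q_*$ when there is no minimizer?
\item Which bounds survive at finite width and step size? All our results concern the mean-field flow. In particular, the proof of Theorem~\ref{t:time} amplifies an exponentially small fraction of the neurons, so it does not give polynomial width.
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{l:decrease}}\label{A}
Let $\mu_t$ be the marginals of a weak solution of $d\theta_t=b_t(\theta_t)dt+\sqrt{2\lambda}\,d\mathsf B_t$. Assume that $H(\mu_0)<\infty$, that $M_2(\mu_t)$ is locally bounded, and that $\int|b_t|^2d\mu_t$ is locally integrable on $[0,\infty)$. Then $\mu_t\in W^{1,1}$ for a.e.\ $t$, and $\int|\nabla\mu_t|^2/\mu_t$ is locally integrable \citep[Theorem 7.4.1]{BKRS15}. So $\mu_t$ solves the continuity equation with the square-integrable velocity $v_t=b_t-\lambda\nabla\log\mu_t$. For such a curve, $W_2(\mu_s,\mu_t)\le\int_s^t\|v_\tau\|_{L^2(\mu_\tau)}d\tau$, and
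\begin{equation}\label{chain}
\frac d{dt}H(\mu_t)=\int\nabla\log\mu_t\cdot v_t\,d\mu_t,\qquad\frac d{dt}\int\varphi\,d\mu_t=\int\nabla\varphi\cdot v_t\,d\mu_t
\end{equation}
for $\varphi\in C_c^\infty$, both functions of $t$ being locally absolutely continuous \citep[Theorems 8.3.1 and 10.4.6, Section 10.1.2]{AGS08}.

Apply this to a trajectory. Since $\rho_t$ has a density, mollification extends the second identity to compactly supported Lipschitz $\varphi$. Cutoffs extend it to $\varphi=r$ and $\varphi=u\,h(w,x)$, because the gradients are dominated by a multiple of $1+|\theta|^{p-1}$. By \eqref{neuron}, $t\mapsto f_{\rho_t}$ is then locally absolutely continuous in $L^2$. The chain rule gives $\frac d{dt}Q(\rho_t)=-\int|v_t|^2d\rho_t=-I(\rho_t)$.

Now let Assumption~\ref{a:wd} hold. If $M_2(\rho)\le S$, then $|f_\rho(0)|$ and the Lipschitz constant of $f_\rho$ are bounded in terms of $S$. By Arzel\`a--Ascoli and dominated convergence,
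\begin{equation}\label{compact}
\{f_\rho:M_2(\rho)\le S\}\ \text{ is relatively compact in }L^2 .
\end{equation}
For $T\le1$, let $\mathcal C$ be the closed unit ball of $C([0,T];L^2)$ around the constant path $f_{\rho_0}$. For $f\in\mathcal C$, take the drift $b^f_t=-\nabla U_{\phi'(f_t,y)}$, setting $\sigma'=0$ where it is undefined. Then
\[
|b_t^f|\le C(1+|\theta|),\qquad|b^f_t-b^g_t|\le C\|f_t-g_t\|(1+|\theta|).
\]
An equation with additive noise and measurable drift of linear growth has a weak solution, unique in law and given by Girsanov's formula \citep[Section 5.3.B]{KS91}. Let $\rho^f_t$ be its marginals, and set $\Psi(f)_t=f_{\rho_t^f}$.

Gr\"onwall's lemma gives $|\theta_t|\le C(1+|\theta_0|+\sup_{s\le1}|\mathsf B_s|)$. So $|\theta_t|^2$ is uniformly integrable over $f$ and $t$, and $\|\Psi(f)_t-\Psi(f)_s\|\le C|t-s|^{1/2}$. Girsanov's formula and Pinsker's inequality bound the total variation between $\rho^f_t$ and $\rho_t^g$ by $C\sup_s\|f_s-g_s\|$. Hence $\Psi$ is continuous, and it has relatively compact range by \eqref{compact}. It maps $\mathcal C$ into itself for a time $T$ that depends on $\rho_0$ only through a bound on $M_2(\rho_0)$. Schauder's theorem gives a solution of \eqref{sde} on $[0,T]$. Since $Q$ decreases, \eqref{apriori} bounds $M_2$, so the construction can be repeated with a fixed step. \qed

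\section{Proof of Theorem~\ref{t:uniform}}\label{B}
The argument follows the Lyapunov method of \citet{BBCG08} and \citet{CGWW09}, in a form that uses no second derivatives. Jensen's inequality and the $L^1$ Sobolev inequality give, for a probability density $\rho\in W^{1,1}$,
\begin{equation}\label{sob}
H(\rho)\le(D-1)\log\int\rho^{D/(D-1)}\le D\log\int|\nabla\rho| .
\end{equation}
Let $\mu=e^{-V}/Z$, where $V\ge c|z|^2-C$ and $\nabla V$ has polynomial growth. Integration by parts gives, for every $\eps>0$,
\begin{equation}\label{ibp}
\int(z\cdot\nabla V-D)\varphi^2d\mu=2\int\varphi\,z\cdot\nabla\varphi\,d\mu\le\eps\int|z|^2\varphi^2d\mu+\eps^{-1}\cE(\varphi).
\end{equation}
If $\int\varphi^2d\mu=1$, then \eqref{sob} for $\rho=\varphi^2\mu$ gives
\begin{equation}\label{defect}
\Ent_\mu(\varphi^2)\le D\log\Big(2\sqrt{\cE(\varphi)}+\int|\nabla V|\varphi^2d\mu\Big)+\int V\varphi^2d\mu+\log Z .
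\end{equation}

\begin{lemma}\label{l:lsi}
If a locally Lipschitz $V$ satisfies \eqref{growth} with $p\ge2$, then $\mu\propto e^{-V}$ satisfies an LSI whose constant depends only on $D,p,m,b$.
\end{lemma}
\begin{proof}
Normalize $V(0)=0$. Integration along rays gives $V\ge c|z|^p-C$ and $|V|+|\nabla V|\le C(1+|z|^p)$. In particular $Z\le C$. Taking $\eps=m/2$ in \eqref{ibp} and using $|z|^2\le1+|z|^p$, we get
\[
\int|z|^p\varphi^2d\mu\le C_0\Big(\int\varphi^2d\mu+\cE(\varphi)\Big).
\]
With \eqref{defect}, this gives $\Ent_\mu(\varphi^2)\le C\cE(\varphi)+C\int\varphi^2d\mu$. For $R^p=2C_0$ it also gives $\int\varphi^2d\mu\le2\int_{B_R}\varphi^2d\mu+\cE(\varphi)$. Subtract from $\varphi$ its Lebesgue average on $B_R$. Since $|V|\le C$ on $B_R$, the Poincar\'e inequality of the ball yields $\mathrm{Var}_\mu(\varphi)\le C\cE(\varphi)$. Rothaus' lemma concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:uniform}]
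Let $a=a_\rho$ with $\rho\in\cS_E$. If $p>2$, then \eqref{neuron} shows that $U_a/\lambda$ satisfies \eqref{growth} with constants independent of $\rho$. Lemma~\ref{l:lsi} and Proposition~\ref{p:basic}(a) prove (a).

In case (b), $|G_a|\le\Lambda$ and $G_a$ is $\Lambda$-Lipschitz. With $v=u+G_a(w)/\beta$,
\[
U_a=\tfrac\beta2(v^2+|w|^2)-G_a(w)^2/(2\beta).
\]
The map $(v,w)\mapsto(u,w)$ preserves volume and is $(1+\Lambda/\beta)$-Lipschitz. So $\pi_a$ is a Lipschitz image of a bounded perturbation of a Gaussian, and satisfies LSI$(\nu)$ with $\nu=\frac{2\lambda}\beta(1+\Lambda/\beta)^2e^{\Lambda^2/(2\beta\lambda)}$. Apply Proposition~\ref{p:basic}(a) again.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{C}
Both $\sigma(t)-\bar\sigma(t)$ and $t\sigma'(t)-\bar\sigma(t)$ are $o(|t|)$ at infinity. Hence for every $\eps>0$ there is $C_\eps$ such that, for all $a$,
\begin{equation}\label{euler}
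|U_a-\bar U_a|+|\theta\cdot\nabla U_a-2\bar U_a|\le\|a\|\,(\eps|\theta|^2+C_\eps).
\end{equation}
It follows that
\begin{equation}\label{subg}
\kappa(a)>0\iff\int e^{\delta|\theta|^2-U_a/\lambda}<\infty\ \text{ for some }\delta>0 .
\end{equation}
Indeed, if $\kappa(a)\le0$, then for each $\delta$ the integrand exceeds $1$ on the far part of an open cone. Note also that $\kappa$ is continuous on $L^2$.

We will use a virial estimate. Suppose $|\nabla V|\le C(1+|z|)$, $\rho\in\mathcal P_2$ and $J(\rho|V)<\infty$. Then for every Borel cone $\Gamma$ with vertex $0$,
\begin{equation}\label{virial}
\Big|\int_\Gamma(z\cdot\nabla V-D)\,d\rho\Big|\le\sqrt{M_2(\rho)\,J(\rho|V)} .
\end{equation}
To see this, note that $\int|z||\nabla\rho|<\infty$. Integration by parts along almost every ray gives $\int_\Gamma z\cdot\nabla\rho=-D\rho(\Gamma)$. So the integral in \eqref{virial} equals $\int_\Gamma z\cdot(\nabla V+\nabla\log\rho)\,d\rho$, and Cauchy--Schwarz applies.

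The next lemma describes states of small dissipation. It allows part of the second moment to escape to infinity, so it does not claim that $a$ is the residual of $\pi_a$.

\begin{lemma}\label{l:limit}
Let $\rho_n\in\cS_E$ and $I(\rho_n)\to0$. Along a subsequence, $a_n:=a_{\rho_n}$ converges in $L^2$ to some $a$ with $Z_a<\infty$, and $Q(\rho_n)\to Q_*$. If $Q$ has a minimizer, it equals $\pi_a$.
\end{lemma}
\begin{proof}
By \eqref{compact} we may assume $a_n\to a$. Put $g_n=\sqrt{\rho_n}$. Then $|\theta|g_n$ is bounded in $L^2(\R^D)$, and
\[
2\lambda\nabla g_n+g_n\nabla U_{a_n}\to0\quad\text{in }L^2(\R^D).
\]
So $g_n$ is bounded in $H^1$. By Rellich's theorem and the moment bound, a subsequence converges to some $g$ weakly in $H^1$, strongly in $L^2$, and almost everywhere. The limit satisfies $2\lambda\nabla g+g\nabla U_a=0$, so $ge^{U_a/(2\lambda)}$ is constant. Since $\int g^2=1$, we get $Z_a<\infty$ and $g^2=\pi_a$. By Fatou's lemma, $\pi_a\in\mathcal P_2$.

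By \eqref{virial}, $\int\theta\cdot\nabla U_{a_n}d\rho_n\to\lambda D=\int\theta\cdot\nabla U_a\,d\pi_a$. Replacing $a_n$ by $a$ in such integrals costs $O(\|a_n-a\|)$. By \eqref{euler}, $2U_a-\theta\cdot\nabla U_a$ is locally bounded and $o(|\theta|^2)$. Its integral therefore passes to the limit, because $\rho_n\to\pi_a$ in $L^1$ with bounded second moments. Adding the two limits gives
\[
\int U_{a_n}d\rho_n\to\int U_a\,d\pi_a .
\]
By Sobolev embedding and interpolation, $\rho_n\to\pi_a$ in $L^q$ for some $q>1$. So the integrals of $(\rho_n\log\rho_n)_+$ converge. Fatou's lemma for the negative parts gives $\limsup H(\rho_n)\le H(\pi_a)$. Now \eqref{convex} yields, for every $\mu$ with $Q(\mu)<\infty$,
\[
\limsup_n Q(\rho_n)\le Q(\mu)+\cL_a(\pi_a)-\cL_a(\mu)=Q(\mu)-\lambda\KL(\mu\|\pi_a).
\]
Both remaining claims follow.
\end{proof}

\begin{lemma}\label{l:reduce}
If every limit $a$ arising in Lemma~\ref{l:limit} has $\kappa(a)>0$, then (ii) holds.
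\end{lemma}
\begin{proof}
Otherwise there are $E$ and $\rho_n\in\cS_E$ with $I(\rho_n)<(Q(\rho_n)-Q_*)/n$. Then $I(\rho_n)\to0$, and along a subsequence $\kappa(a_n)\ge\kappa(a)/2>0$. By \eqref{euler}, the potentials $U_{a_n}/\lambda$ satisfy \eqref{growth} with $p=2$ and common constants. Lemma~\ref{l:lsi} and Proposition~\ref{p:basic}(a) give $I(\rho_n)\ge c(Q(\rho_n)-Q_*)$, a contradiction.
\end{proof}

We next extract the geometric content of Assumption~\ref{a:spread}. Call a locally Lipschitz, positively $2$-homogeneous function $V$ \emph{admissible} if $|\nabla V(z)|\le|z|$ and
\begin{equation}\label{semi}
V(z+\xi)+V(z-\xi)\le2V(z)+V(z)_++|\xi|^2\qquad\text{for all }z,\xi .
\end{equation}
Then $|V|\le|z|^2/2$. Suppose that the minimum $\kappa$ of $V$ on the unit sphere is nonpositive, and is attained at $\omega$. For $z=s\omega$ with $s\ge0$, \eqref{semi} and the parallelogram law give
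\begin{equation}\label{tube}
V(z+\xi)\le2\kappa|z|^2-\kappa|z-\xi|^2+|\xi|^2=\kappa|z+\xi|^2+(1-2\kappa)|\xi|^2\le2|\xi|^2 .
\end{equation}
So $V$ is bounded above on an infinite tube.

\begin{lemma}\label{l:adm}
Let Assumption~\ref{a:spread} hold, and let $|a|\le|\phi'(0,y)|+A(1+|x|)$ with $A\ge1$. Put $K=\max\{1,|c_+|,|c_-|\}AK_0$ and $M=\beta+K+8K^2/\beta$. Then $\bar U_a/M$ is admissible, and $|U_a-\bar U_a|\le C|u|/|w|$ for $w\ne0$.
\end{lemma}
\begin{proof}
Let $\bar G(w)=\E[a\bar\sigma(w\cdot x)]$. Assumption~\ref{a:spread} with $s=1$ shows that $\bar G$ is $K$-Lipschitz. Hence $|\nabla\bar U_a|\le(K+\beta)|\theta|$. The second difference $\bar\sigma(t+s)+\bar\sigma(t-s)-2\bar\sigma(t)$ vanishes unless $|t|\le|s|$, and its modulus is at most $2\max|c_\pm|\,|s|$. Assumption~\ref{a:spread} with $e=w/|w|$ therefore gives
\[
|\bar G(w+\zeta)+\bar G(w-\zeta)-2\bar G(w)|\le2K\min\{|\zeta|,|\zeta|^2/|w|\}.
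\]
For $\xi=(v,\zeta)$, using $|v|\,|\bar G(w+\zeta)-\bar G(w-\zeta)|\le K|\xi|^2$, we obtain
\[
\bar U_a(\theta+\xi)+\bar U_a(\theta-\xi)-2\bar U_a(\theta)\le(\beta+K)|\xi|^2+2K|u|\min\{|\zeta|,|\zeta|^2/|w|\}.
\]
If $|w|>\beta|u|/(4K)$, the last term is at most $8K^2|\zeta|^2/\beta$. Otherwise $\bar U_a(\theta)\ge\beta u^2/4$, and the last term is at most $2K|u||\zeta|\le\bar U_a(\theta)+4K^2|\zeta|^2/\beta$. This proves \eqref{semi}. Finally,
\[
\E\frac{|a|}{1+(w\cdot x)^2}=\int_0^\infty\frac{2t}{(1+t^2)^2}\,\E\big[|a|\mathbf 1\{|w\cdot x|\le t\}\big]dt\le\frac K{|w|}\int_0^\infty\frac{2t^2\,dt}{(1+t^2)^2},
\]
which gives the bound on $U_a-\bar U_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(a) Since $\int_0^\infty I(\rho_t)dt<\infty$, there are $t_n\to\infty$ with $I(\rho_{t_n})\to0$. Use Lemma~\ref{l:limit} and the monotonicity of $Q(\rho_t)$.

(b) Under (i), each limit $a$ in Lemma~\ref{l:limit} has $\pi_a=\rho_*$. So $\kappa(a)>0$ by \eqref{subg}, and Lemma~\ref{l:reduce} gives (ii). Proposition~\ref{p:basic}(c) shows that (ii) implies (iii).

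Assume (iii). A trajectory starts from each $\rho_0\in\cS_E$, and it satisfies $\int_j^{j+1}\sqrt I\le\sqrt{Q(\rho_j)-Q_*}$. Summing over $j$ shows that it converges in $W_2$ to a minimizer $\rho_*$, and that
\begin{equation}\label{tal}
W_2^2(\rho_0,\rho_*)\le C_1(Q(\rho_0)-Q_*)\qquad\text{for all }\rho_0\in\cS_E .
\end{equation}
Let $a=a_{\rho_*}$, let $\omega$ attain $\kappa(a)$, and let $\mu_s$ be uniform on $s\omega+B_1$. For $\delta>0$ and large $s$, set $\rho^s=(1-\delta s^{-2})\rho_*+\delta s^{-2}\mu_s$. We have $\cL_a(\mu_s)=\kappa(a)s^2+o(s^2)$ and $\|f_{\mu_s}\|\le Cs^2$. So \eqref{mix} gives
\[
\limsup_{s\to\infty}Q(\rho^s)-Q_*\le\delta\kappa(a)+C\delta^2 .
\]
In particular $\rho^s\in\cS_E$ for small $\delta$ and large $s$. The function $\chi=(|\theta|-\sqrt s)_+$ is $1$-Lipschitz, so
\[
W_2(\rho^s,\rho_*)\ge\|\chi\|_{L^2(\rho^s)}-\|\chi\|_{L^2(\rho_*)}\longrightarrow\sqrt\delta .
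\]
Thus \eqref{tal} gives $1\le C_1(\kappa(a)+C\delta)$ for all small $\delta$. Hence $\kappa(a)>0$, and (i) follows from \eqref{subg} and Proposition~\ref{p:basic}(b).

(c) Let $a$ be a limit in Lemma~\ref{l:limit}. On $\cS_E$ we have $|f_\rho(x)|\le C(1+|x|)$, so $a$ satisfies the hypothesis of Lemma~\ref{l:adm}. Suppose $\kappa(a)\le0$, attained at $\omega=(u_0,w_0)$. Then $w_0\ne0$, since $\bar U_a(\pm1,0)=\beta/2$. On the tube $\{s\omega+\xi:s\ge2/|w_0|,\ |\xi|\le1\}$ the ratio $|u|/|w|$ is bounded. By \eqref{tube} and Lemma~\ref{l:adm}, $U_a$ is bounded above there. The tube has infinite volume, which contradicts $Z_a<\infty$. So $\kappa(a)>0$, and Lemma~\ref{l:reduce} gives (ii).
\end{proof}

\section{Proof of Theorem~\ref{t:counter}}\label{D}
Suppose a minimizer $\rho_*$ exists. Write $w=(w',w'')\in\R^k\times\R^k$. The functional $Q$ is invariant under sign changes of the coordinates of $w$, under permutations within each block, and under $(u,w',w'')\mapsto(-u,w'',w')$. By uniqueness, so is $\rho_*$. Hence $f_{\rho_*}(\pm e_i)$ equals some $\hat y$ for $i\le k$, and $-\hat y$ for $i>k$. Put
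\[
\varsigma(t)=\sigma(t)+\sigma(-t),\qquad G(w)=\sum_{i\le k}\varsigma(w_i)-\sum_{i>k}\varsigma(w_i),\qquad\tau=\frac{\psi'(Y-\hat y)}{4k\beta}.
\]
Then $\hat y=\frac1{4k}\int uG\,d\rho_*$. By Proposition~\ref{p:basic}(b),
\[
\rho_*\propto\exp\Big(-\frac\beta{2\lambda}\big[(u-\tau G(w))^2+|w|^2-\tau^2G(w)^2\big]\Big).
\]
The function $G$ differs from $|w'|_1-|w''|_1$ by a bounded amount, where $|\cdot|_1$ is the $\ell^1$ norm. Integrability near the direction $w'=(1,\dots,1)$, $w''=0$ therefore forces $\tau^2\le1/k$. Integrate out $u$, and bound the normalizing constant below by the Gaussian one. This gives
\begin{equation}\label{capacity}
|\hat y|\le\Big(\frac\beta{2\pi\lambda}\Big)^{k}\int_{\R^{2k}}G^2\exp\Big(-\frac\beta{2\lambda}\big[|w|^2-G^2/k\big]\Big)dw .
\end{equation}
We claim that the right side is at most $C\lambda/\beta$ for $\lambda\le\beta$.

\emph{Softplus, $k=1$.} Here $\varsigma'(t)=\tanh(t/2)$, which is below $1/2$ on $[0,1]$. So
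\[
|G(w)|\le\varsigma(|w|)-\varsigma(0)\le|w|-\tfrac12\min\{|w|,1\},\qquad|w|^2-G^2\ge\tfrac12\min\{|w|^2,|w|\}.
\]
Substitute $w=\sqrt{\lambda/\beta}\,z$. The right side of \eqref{capacity} is then at most $\frac\lambda\beta\int|z|^2e^{-\min\{|z|^2,|z|\}/4}dz$, as claimed.

\emph{ReLU, $k=4$.} Here $G=|w'|_1-|w''|_1$. By homogeneity it suffices to show that the integral is finite for $\lambda=\beta$. By symmetry we may assume that $|w'|_1\ge|w''|_1$ and that $w'$ has nonnegative coordinates. Write $w'=\frac s2(1,1,1,1)+\zeta$ with $\zeta\perp(1,1,1,1)$. Then $|w'|_1=2s$ and $G^2\le4s^2$. Since $|w''|_1^2\le4|w''|^2$,
\[
|w|^2-G^2/4\ge|\zeta|^2+s|w''|_1 .
\]
The region $s\le1$ is bounded. On $s\ge1$, integration over $\zeta$ and $w''$ leaves at most $C\int_1^\infty s^2s^{-4}ds<\infty$. This proves the claim.

Thus $|\hat y|\le C\lambda/\beta$. For small $\lambda$ this gives $\psi'(Y-\hat y)>4\sqrt k\beta$, which contradicts $\tau^2\le1/k$. So there is no minimizer.

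Finally, suppose that a trajectory satisfies $Q(\rho_t)-Q_*\le Ct^{-1-\delta}$. By Lemma~\ref{l:decrease} and Cauchy--Schwarz, $\int_{2^j}^{2^{j+1}}\sqrt I\le C2^{-j\delta/2}$. Then $\rho_t$ converges in $W_2$ to a minimizer, which is impossible. \qed

\section{Proof of Theorem~\ref{t:poly}}\label{E}
The next lemma is the quantitative form of our main idea. A single almost stationary density with controlled second moment forces an LSI.

\begin{lemma}\label{l:geom}
There are $c_0,C_0>0$, depending only on $D$, with the following property. Let $V$ be admissible and $S\ge4$. Suppose that some probability density $\rho$ has $M_2(\rho)\le S$ and $J:=J(\rho|V)\le c_0S^{-D}$. Then $e^{-V}$ is integrable, and $\mu\propto e^{-V}$ satisfies LSI$(C_0S^D\log S)$.
\end{lemma}
\begin{proof}
All constants depend only on $D$. The set $\Omega=\{V\le D\}$ is star-shaped about $0$ and contains the cube $P_0=[-1,1]^D$. Put $g=\sqrt\rho\,e^{V/2}$, and let $\bar g$ be its average on $P_0$. Since $\int g^2e^{-V}=1$ and $4\int|\nabla g|^2e^{-V}=J$,
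\begin{equation}\label{gbound}
\int_{\{V\le8D\}}g^2\le C,\qquad\int_{\{V\le8D\}}|\nabla g|^2\le CJ .
\end{equation}

\emph{Step 1: $\bar g$ is not too small.} For small $c_0$ we have $\sqrt{SJ}\le1/8$. Apply \eqref{virial} to the cones $\{V\le0\}$ and $\{V>0\}$, using $z\cdot\nabla V=2V$. This gives
\[
\rho(V\le0)\le\frac1{8D}\le\frac1{16},\qquad\rho(V>D)\le\frac{D+1/8}{2D}\le\frac{17}{32}.
\]
For $R=4\sqrt S$ we also have $\rho(|z|>R)\le1/16$. Since $g^2\ge\rho$ where $V>0$, it follows that $\int_{\Omega\cap B_R}g^2\ge1/4$.

In direction $\omega$, the set $\Omega\cap B_R$ is a segment of length $R_\omega\in[1,R]$. For almost every $\omega$, all $s\in[1,R_\omega]$ and all $t\in[\frac12,1]$,
\[
g(s\omega)^2\le2g(t\omega)^2+2R\int_{1/2}^{R_\omega}|\nabla g(\tau\omega)|^2d\tau .
\]
Multiply by $s^{D-1}$ and integrate in $s,t,\omega$. With the Poincar\'e inequality on $P_0$ and \eqref{gbound}, we get
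\[
\frac14\le CR^D\int_{B_1}g^2+CR^{D+1}\int_\Omega|\nabla g|^2\le CR^D\bar g^2+CR^{D+1}J .
\]
Since $R^{D+1}J\le Cc_0$, for small $c_0$ we obtain $\bar g^2\ge c_1S^{-D/2}$, with $c_1$ independent of $c_0$.

\emph{Step 2: a chain of cubes.} Let $\kappa$ be the minimum of $V$ on the unit sphere. Put $\Sigma=\Omega$ if $\kappa>0$. Otherwise let $\Sigma$ be the ray from $0$ in a minimizing direction. Tile $\R^D$ by translates of $P_0$, and let $\mathcal F$ be the family of closed cubes that meet $\Sigma$. This family contains $P_0$. It is connected through common faces, because $\Sigma$ is star-shaped and the cubes containing any one point are so connected.

On all these cubes $V\le8D$. Indeed, let $z\in\Sigma$ and $|\xi|^2\le4D$. If $\kappa\le0$, use \eqref{tube}. If $\kappa>0$, then $V\ge0$, and \eqref{semi} gives $V(z+\xi)\le3V(z)+|\xi|^2\le7D$.

Write $\varphi_P$ for the average of $\varphi$ on a cube $P$. If $A$ is a face-connected union of $n$ cubes including $P_0$, then
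\begin{equation}\label{cubes}
\int_A|\varphi-\varphi_{P_0}|^2\le Cn^2\int_A|\nabla\varphi|^2 .
\end{equation}
Indeed, adjacent cubes satisfy $|\varphi_P-\varphi_{P'}|^2\le C\int_{P\cup P'}|\nabla\varphi|^2$. Cauchy--Schwarz along a simple path gives $|\varphi_P-\varphi_{P_0}|^2\le Cn\int_A|\nabla\varphi|^2$. Now sum over $P$ and use the Poincar\'e inequality in each cube.

\emph{Step 3: there are few cubes.} Suppose that $\mathcal F$ has at least $N$ cubes. Then it has a face-connected subfamily of exactly $N$ cubes including $P_0$. By \eqref{gbound} and \eqref{cubes},
\[
N\bar g^2\le C_1(1+N^2J).
\]
Fix $N=\lfloor2C_1S^{D/2}/c_1\rfloor+2$, and take $c_0$ so small that $N^2J\le1$. The last display then contradicts Step 1. So $\mathcal F$ has fewer than $N$ cubes. In particular $\Sigma$ is not a ray, and $\kappa>0$. Moreover $\Omega$ contains a point of norm $\sqrt{D/\kappa}$, so $\sqrt{D/\kappa}\le2\sqrt DN$. Thus
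\[
V(z)\ge|z|^2/(4N^2),\qquad Z=\int e^{-V}\le CN^D .
\]

\emph{Step 4: the LSI.} Take $\eps=1/(8N^2)$ in \eqref{ibp}. Then
\begin{equation}\label{lyap}
\int\big(\tfrac32V-D\big)\varphi^2d\mu\le8N^2\cE(\varphi).
\end{equation}
Since $\frac32V-D\ge\frac D2(1-3\cdot\mathbf 1_\Omega)$, this implies $\int\varphi^2d\mu\le3\int_\Omega\varphi^2d\mu+CN^2\cE(\varphi)$. Apply this to $\varphi-\varphi_{P_0}$. The cubes of $\mathcal F$ cover $\Omega$, and $0\le V\le8D$ on them. So \eqref{cubes} gives $\mathrm{Var}_\mu(\varphi)\le CN^2\cE(\varphi)$.

If $\int\varphi^2d\mu=1$, then \eqref{lyap} also gives $\int V\varphi^2d\mu\le C(1+N^2\cE(\varphi))$. Since $|\nabla V|\le2N\sqrt V$, \eqref{defect} yields $\Ent_\mu(\varphi^2)\le CN^2\cE(\varphi)+C\log N$. Rothaus' lemma gives LSI$(CN^2\log N)$, and $N\le CS^{D/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:poly}]
Since $\lambda\le\beta/(4\pi)$, \eqref{apriori} gives
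\begin{equation}\label{reluapriori}
Q(\rho)\ge\E\phi(f_\rho,y)+\tfrac\beta4M_2(\rho)\ge0 .
\end{equation}
Let $\rho\in\cS_E$. Then $Q(\rho)-Q_*\le E$, $M_2(\rho)\le4E/\beta$ and $|f_\rho(x)|\le2E|x|/\beta$. By Lemma~\ref{l:adm} with $A=1+2LE/\beta$, the function $V=U_{a_\rho}/M$ is admissible. Let $\tilde\rho$ be the law of $z=\sqrt{M/\lambda}\,\theta$ under $\rho$. By homogeneity $U_{a_\rho}(\theta)/\lambda=V(z)$, so
\[
I(\rho)=\lambda M\,J(\tilde\rho|V),\qquad M_2(\tilde\rho)\le S:=\frac{4ME}{\beta\lambda}.
\]
Note that $S\ge4$ and $\lambda\ge E/S$. If $J(\tilde\rho|V)>c_0S^{-D}$, then
\[
I(\rho)\ge c_0\lambda MS^{-D}\ge c_0MS^{-D-1}(Q(\rho)-Q_*).
\]
Otherwise, by Lemma~\ref{l:geom}, $\pi_{a_\rho}$ satisfies LSI$(\frac\lambda MC_0S^D\log S)$. Proposition~\ref{p:basic}(a) then gives $I(\rho)\ge4C_0^{-1}MS^{-D-1}(Q(\rho)-Q_*)$. Since $D+1=d+2$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{t:time}}\label{F}
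The overall strategy is that of \citet{WLLM19}: if the residual barely moves, neurons in a descent direction grow exponentially. Two further ingredients are needed here. A change of measure finds such neurons without reinitialization. An almost monotone quotient, in the spirit of the Dirichlet quotient for parabolic equations, shows that they keep growing despite the noise and the kinks of ReLU.

Constants depend only on $\beta,L,E$ and $\E|x|^2$. Write $a_t=a_{\rho_t}$, $U_t=U_{a_t}$ and $I_t=I(\rho_t)$. For ReLU, $|\nabla_\theta(u\,h)|\le|x||\theta|$. So \eqref{reluapriori}, \eqref{chain} and $|\phi'|^2\le2L\phi$ give
\[
M_2(\rho_t)\le C,\qquad|\nabla U_t|\le C|\theta|,\qquad\int_0^\infty I_t\,dt\le E,\qquad\|\dot a_t\|\le C\sqrt{I_t}.
\]
Fix a constant $\gamma>0$ such that $|\langle\dot a_t,f_\mu\rangle|\le\gamma\sqrt{I_t}\,M_2(\mu)$ for all $\mu\in\mathcal P_2$. Put $\Theta=\lambda^{-1}+D\eps^{-2}$.

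\begin{lemma}\label{l:escape}
Let $T=C_1\Theta/\eps$ with $C_1$ a large enough constant. If $t_1\ge1$ and $\gamma\int_{t_1}^{t_1+T}\sqrt{I_t}\,dt\le\eps/4$, then $U_{t_1}(\theta)\ge-\eps|\theta|^2$ for all $\theta$.
\end{lemma}
\begin{proof}
Suppose that $U_{t_1}(\omega)<-\eps$ for a unit vector $\omega$. Let $\delta=c\eps\le1/4$, with $c$ small and fixed below. Put $s=\sqrt{\lambda D}/\delta$ and $\mu'=N(s\omega,2\lambda\,\mathrm{Id})$.

\emph{Step 1: finding the neurons.} Let $X_0\sim\rho_{t_1-1}$, and for $\tau\in[0,1]$ let
\[
X_\tau=(1-\tau)X_0+\tau s\omega+\sqrt{2\lambda}\,\mathsf B_\tau ,
\]
with $\mathsf B$ independent of $X_0$. Then $X_1\sim\mu'$. Girsanov's formula and data processing give
\[
\KL(\mu'\|\rho_{t_1})\le\frac1{4\lambda}\,\E\int_0^1|s\omega-X_0+\nabla U_{t_1-1+\tau}(X_\tau)|^2d\tau\le\frac{C(1+s^2)}\lambda\le C_2\Theta .
\]
The positive part of $\log(\mu'/\rho_{t_1})$ has $\mu'$-mean at most $C_2\Theta+1$. So the set where $\log(\mu'/\rho_{t_1})\le2C_2\Theta+2$ has $\mu'$-measure at least $1/2$. Let $\mu$ be $\mu'$ conditioned on this set. Then $\mu\le2\mu'$ and $\mu\le e^{C_3\Theta}\rho_{t_1}$.

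Reweight the process \eqref{sde} by $(\mu/\rho_{t_1})(\theta_{t_1})$, and let $\mu_t$, $t\ge t_1$, be its marginals. They evolve with the same drift $-\nabla U_t$, start from $\mu$, and satisfy $\mu_t\le e^{C_3\Theta}\rho_t$. Therefore
\begin{equation}\label{cap}
m_t:=M_2(\mu_t)\le Ce^{C_3\Theta}.
\end{equation}

\emph{Step 2: the quotient.} Define
\[
A_t=\int U_t\,d\mu_t,\qquad\eta_t=H(\mu_t)+\frac D2\log\frac{2\pi e\,m_t}D,\qquad q_t=\frac{A_t+\lambda\eta_t}{m_t}.
\]
Here $\eta_t\ge0$, because Gaussians minimize $H$ at fixed second moment. Let $v_t=-\nabla U_t-\lambda\nabla\log\mu_t$. By \eqref{chain}, homogeneity and Cauchy--Schwarz,
\[
\dot m=2\int\theta\cdot v_t\,d\mu_t=-4A+2\lambda D,\qquad\dot m^2\le4m\int|v_t|^2d\mu_t .
\]
Since $A_t=\langle a_t,f_{\mu_t}\rangle+\frac\beta2m_t$, \eqref{chain} also gives
\[
\frac d{dt}(A+\lambda\eta)=-\int|v_t|^2d\mu_t+\frac{\lambda D\,\dot m}{2m}+\langle\dot a_t,f_{\mu_t}\rangle\le\frac{\dot m}mA+\gamma\sqrt{I_t}\,m .
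\]
Consequently $\dot q\le\gamma\sqrt{I_t}-\lambda\eta\,\dot m/m^2$. Since $A\le qm$, we conclude that
\begin{equation}\label{quot}
\dot m\ge-4qm\ge0\quad\text{and}\quad\dot q\le\gamma\sqrt{I_t}\qquad\text{whenever }q\le0 .
\end{equation}

\emph{Step 3: growth.} From $\mu\le2\mu'$ we get $\int|\theta-s\omega|^2d\mu\le4\delta^2s^2$ and $H(\mu)\le\log2-\frac D2\log(4\pi\lambda)$. So at time $t_1$,
\[
|\sqrt m-s|\le2\delta s,\qquad A\le(-\eps+C\delta)s^2,\qquad\lambda\eta\le\lambda\log2+\frac{\lambda D}2\log\frac{2e}{\delta^2}\le C\delta s^2,
\]
with $C$ independent of $c$. Fix $c$ so small that $q_{t_1}\le-\eps/2$. Note that $m_{t_1}\ge s^2/4\ge\lambda$. By \eqref{quot}, continuity and the hypothesis, $q_t\le-\eps/4$ throughout $[t_1,t_1+T]$. Hence $m_{t_1+T}\ge\lambda e^{\eps T}\ge e^{(C_1-1)\Theta}$. For large $C_1$ this contradicts \eqref{cap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:time}]
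Divide $[1,1+n(T+1)]$ into $n$ intervals of length $T+1$. On one of them $\int I_t\,dt\le E/n$. Its first unit subinterval contains a time $t_1$ with $I_{t_1}\le E/n$, and then $\int_{t_1}^{t_1+T}\sqrt{I_t}\,dt\le\sqrt{TE/n}$. Take $n=\lceil CT/\eps^2\rceil$ with $C$ large. Then Lemma~\ref{l:escape} applies, $I_{t_1}\le\eps^2$, and $t_1\le C\Theta^2/\eps^4$.

By \eqref{virial}, $\int U_{t_1}d\rho_{t_1}\le\lambda D/2+C\eps$. By \eqref{reluapriori}, $F(\rho_{t_1})\le2E$, so every $\mu$ with $F(\mu)\le F(\rho_{t_1})$ has $M_2(\mu)\le4E/\beta$. For such $\mu$, convexity gives
\[
F(\rho_{t_1})-F(\mu)\le\int U_{t_1}d(\rho_{t_1}-\mu)\le\lambda D/2+C\eps .
\]
Finally let $t\ge t_1$. Since $Q$ decreases, $F(\rho_t)\le F(\rho_{t_1})+\lambda H(\rho_{t_1})-\lambda H(\rho_t)$. We have
\[
\lambda\int|\nabla\rho_{t_1}|\le\sqrt{I_{t_1}}+\int|\nabla U_{t_1}|\,d\rho_{t_1}\le C,
\]
so \eqref{sob} gives $H(\rho_{t_1})\le D\log(C/\lambda)$. Also $-H(\rho_t)\le\frac D2\log(2\pi eM_2(\rho_t)/D)\le CD$. Combining these bounds, and using $\lambda\le1/2$, proves the theorem.
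\end{proof}

\end{document}
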